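\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{cite}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\WSpTFI}{WS$_{p}$TF-I}
\newcommand{\WSpTFII}{WS$_{p}$TF-II}

\begin{document}

\title{A Short Proof of the Factorized Weighted Tensor Schatten-$p$ Norm
Identity via Balanced Factors}
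\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Factorization identities move a low-rank regularizer from a large tensor to two
small factors. Wang, Zhang, Wang, and Wang recently obtained such an identity
for the weighted tensor Schatten-$p$ norm, with unequal factor exponents and
with weights shared by the factors. Their proof rests on Horn's inequality for
the singular values of a product and on weak majorization. This paper gives a
self-contained proof that uses neither. A scalar inequality separates the two
factors, and one differentiation shows that a minimizer of the separated cost
is balanced. The lower bound and its attainment then follow together. The
argument covers all ranks, widths, and exponents of the original theorem. It
also identifies every optimal factorization, and a diagonal example shows that
the lower bound on the weight exponent is necessary. A short proof of the
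companion column-pair identity is included.
\end{abstract}

\section{Introduction}

Low-rank regularizers are functions of singular values, and they become cheaper
to optimize once they are expressed through thin factors. The prototype is the
formula
$\|\bX\|_*=\min_{\bX=\bU\bV}\frac12(\|\bU\|_F^2+\|\bV\|_F^2)$
for the nuclear norm \cite{Srebro}. For positive exponents with
\begin{equation}
\frac1p=\frac1{p_1}+\frac1{p_2},
\label{eq:exponents}
\end{equation}
it extends to the Schatten-$p$ quasi-norm \cite{Xu,Shang}:
\begin{equation}
\frac1p\|\bX\|_{S_p}^p
=\min_{\bX=\bU\bV}\left\{
\frac1{p_1}\|\bU\|_{S_{p_1}}^{p_1}+\frac1{p_2}\|\bV\|_{S_{p_2}}^{p_2}
\right\}.
\label{eq:unweighted}
\end{equation}

The main theorem of Wang \emph{et al.} \cite[Theorem~1]{Wang} is a weighted
version of \eqref{eq:unweighted} for third-order tensors. With
$w(t)=c(t+\varepsilon)^{q-1}$, the $j$th term on the left receives the weight
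$w(\sigma_j(\bX))$, and the two $j$th terms on the right share the weight
$w(\sigma_j(\bU)\sigma_j(\bV))$. This identity underlies their completion model
\WSpTFI{}. The matrix content of its proof lies in the quoted inequality
\begin{equation}
\sum_j h(\sigma_j(\bU\bV))\le\sum_j h(\sigma_j(\bU)\sigma_j(\bV)),
\label{eq:horn}
\end{equation}
which holds when $h(e^x)$ is convex and nondecreasing
\cite[Theorem~3.3.14]{HornJohnson}. Two theorems stand behind
\eqref{eq:horn}. One compares all partial products of singular values
\cite{Horn}, and the other converts such comparisons into inequalities for
convex functions \cite{Weyl}.

The identity can be proved without comparing the spectrum of a general product
with the spectra of its factors. We bound the factor objective from below by a
function of $\bU$ plus a function of $\bV$, and we examine only a minimizer of
this bound. Differentiation along $(\bU e^{\tau\bH},e^{-\tau\bH}\bV)$ shows that
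the minimizer is \emph{balanced}:
\begin{equation}
(\bU^\top\bU)^{p_1}=(\bV\bV^\top)^{p_2}.
\label{eq:balanced}
\end{equation}
For a balanced pair, the singular values of both factors are powers of those of
$\bX$, and the identity can be read off. This paper contributes the following.
\begin{itemize}
\item We prove \cite[Theorem~1]{Wang} in full from the spectral theorem,
compactness, and one-variable calculus. The proof needs no inequality for the
singular values of a product, no majorization, and no separate construction of
optimal factors.
\item We show that \eqref{eq:balanced} describes all minimizers and that the
lower bound on $q$, given in \cite{Wang} as a sufficient condition, is also
necessary.
\item We give a direct proof of the second factorization identity,
\cite[Theorem~3]{Wang}, which underlies the model \WSpTFII{}.
\end{itemize}

Section~\ref{sec:related} discusses earlier proofs, and
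Section~\ref{sec:notation} fixes the notation. The two identities are stated in
Sections~\ref{sec:one} and~\ref{sec:two}, and Section~\ref{sec:conclusion}
concludes. The whole proof of the main theorem is in Appendix~\ref{app:one}.

\section{Related Work}
\label{sec:related}

\subsection{Factorized Schatten-$p$ and Weighted Norms}

Shang \emph{et al.} \cite{Shang} proved the unweighted identity with the
inequalities of Jensen and H\"older and a case distinction on the exponents. Xu
\emph{et al.} \cite{Xu} obtained it more briefly by quoting \eqref{eq:horn} for
$h(t)=t^p$, and the recent account of Kamber and Parhi \cite{Kamber} also goes
through log-majorization. Shared weights appear for $p=1$ and $p_1=p_2=2$ in
Chen \emph{et al.} \cite{Chen}. For general exponents, the only earlier proof
that we know is the one in \cite{Wang}. We retain two of its steps, the
reduction to matrix slices and the evaluation of a discriminant.
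Table~\ref{tab:comparison} compares the other steps.

For matrices, the column-pair identity is due to \"Ornhag \emph{et al.}
\cite{Ornhag} for concave penalties and to Giampouras \emph{et al.}
\cite{Giampouras} for powers. Both \cite{Giampouras} and \cite{Wang} iterate an
inequality of Thompson \cite{Thompson}. We use instead the
arithmetic--geometric mean inequality of Bhatia and Kittaneh \cite{BK}, and we
include its known block-matrix proof.

\subsection{Balanced Factors and Variational Arguments}

The idea that minimizing a norm over changes of basis forces a balance equation
is classical. It is found in the work of Kempf and Ness \cite{KempfNess} and in
Helmke's treatment of balanced realizations \cite{Helmke}. Lindsey and Menon
\cite{Lindsey} apply it to factorizations of a full-rank matrix, with the
Frobenius norm or a Schatten norm of exponent $1<p<\infty$ as the cost. Qin and
Zhang \cite{Qin} use first-order conditions on the Stiefel manifold to treat
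prescribed weights and special exponents. An equation of the form
\eqref{eq:balanced} is also the equality condition in the tracial Young
inequality \cite{Argerami}.

We borrow the balancing idea from this literature. It does not apply directly
to the objective of \cite{Wang}, because the shared weights pair two ordered
spectra and need not be differentiable where singular values coincide. The
additional step here is the scalar inequality \eqref{eq:separate}, which removes
the pairing and loses nothing at balanced factors.

\begin{table}[!t]
\centering
\caption{Ingredients of the two proofs of Theorem~\ref{thm:main}.}
\label{tab:comparison}
\begin{tabular}{@{}lll@{}}
\toprule
\textbf{Step} & \textbf{Wang \emph{et al.} \cite{Wang}} & \textbf{This paper}\\
\midrule
Scalar bound & Young's inequality & Inequality \eqref{eq:separate}\\
Matrix argument & Horn's inequalities for partial products & One derivative of a trace\\
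From products to sums & Weak majorization and convexity & Not needed\\
Attainment & Separate construction from an SVD & The same minimizer\\
\bottomrule
\end{tabular}
\end{table}

\section{Notations and Preliminaries}
\label{sec:notation}

\subsection{Basic Notation}

Bold capitals denote real matrices, and calligraphic capitals denote real
third-order tensors. Singular values $\sigma_j$ are listed in nonincreasing
order and continued by zeros. The eigenvalues $\lambda_j$ of a symmetric matrix
are also nonincreasing. For $\bM\succeq0$, the matrix $f(\bM)$ is obtained by
applying $f$ to the eigenvalues in a spectral decomposition. If
$f:[0,\infty)\to\R$ is differentiable on $(0,\infty)$, we write
\[
Df(t)=tf'(t)\quad(t>0),\qquad Df(0)=0.
\]

\subsection{Transform-Based Tensor Algebra}

Fix $\mathbf L\in\R^{n_3\times n_3}$ with
$\mathbf L^\top\mathbf L=\ell\mathbf I$ and $\ell>0$. Multiplying every tube of
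$\mathcal A\in\R^{m_1\times m_2\times n_3}$ by $\mathbf L$ gives a tensor with
frontal slices $\bar{\mathcal A}^{(1)},\ldots,\bar{\mathcal A}^{(n_3)}$. This is
a bijection between tensors and $n_3$-tuples of real $m_1\times m_2$ matrices.
The t-product \cite{Kernfeld} is defined by
\[
\X=\cU*\cV
\quad\Longleftrightarrow\quad
\bar\X^{(i)}=\bar\cU^{(i)}\bar\cV^{(i)}\ \text{ for all }i.
\]
Given $\X\in\R^{n_1\times n_2\times n_3}$ and a width $r$, every minimum over
$\X=\cU*\cV$ is taken over $\cU\in\R^{n_1\times r\times n_3}$ and
$\cV\in\R^{r\times n_2\times n_3}$.

\subsection{Tubal Rank and Spectral Norms}

\begin{definition}[Tubal rank and weighted tensor Schatten-$p$ norm, as in \cite{Wang}]
For $p>0$ and nonnegative weights $W=[w_{ij}]$, set
\[
\rank_t(\mathcal A)=\max_i\rank(\bar{\mathcal A}^{(i)}),
\qquad
\|\mathcal A\|_{W,S_p}^p
=\frac1\ell\sum_{i=1}^{n_3}\sum_j w_{ij}\,\sigma_j(\bar{\mathcal A}^{(i)})^p.
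\]
\end{definition}

\section{\WSpTFI{}: The Factor-Spectral Identity}
\label{sec:one}

\subsection{\WSpTFI{} Factorization Identity}

Let $c,\varepsilon>0$, let $p,p_1,p_2>0$ satisfy \eqref{eq:exponents}, and put
\[
w(t)=c(t+\varepsilon)^{q-1},\qquad h(t)=t^pw(t),\qquad g=Dh,\qquad
\theta_1=\frac p{p_1},\qquad\theta_2=\frac p{p_2}.
\]
Thus $\theta_1+\theta_2=1$. The hypothesis on the weight exponent is
\begin{equation}
1-\frac{4p^2}{1+4p}\le q\le1.
\label{eq:q}
\end{equation}
Two facts from calculus are needed. The second is the usual formula for the
derivative of a trace, written so that it applies to singular matrices.

\begin{lemma}[Scalar properties of the weight]
\label{lem:scalar}
Under \eqref{eq:q}, the function $h$ increases to infinity and $g$ is strictly
increasing on $[0,\infty)$. Moreover, for all $a,b\ge0$,
\begin{equation}
\theta_1h(a^{1/\theta_1})+\theta_2h(b^{1/\theta_2})
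\le w(ab)\left(\theta_1a^{p_1}+\theta_2b^{p_2}\right).
\label{eq:separate}
\end{equation}
\end{lemma}

\begin{lemma}[Derivative of a trace]
\label{lem:trace}
Let $f:[0,\infty)\to\R$ be $C^1$ on $(0,\infty)$ with $f(0)=0$. If
$\bM\succeq0$, $\bH$ is symmetric, and
$\bM_\tau=e^{\tau\bH}\bM e^{\tau\bH}$, then
\[
\frac{d}{d\tau}\tr f(\bM_\tau)=2\tr\bigl[\bH\,(Df)(\bM_\tau)\bigr].
\]
\end{lemma}

\begin{theorem}[Factorized weighted tensor Schatten-$p$ norm, \cite{Wang}]
\label{thm:main}
Assume \eqref{eq:exponents} and \eqref{eq:q}, and let
$\X\in\R^{n_1\times n_2\times n_3}$ have tubal rank at most $r$. Let $W_\X$ and
$W_{\cU,\cV}$ have the entries $w(\sigma_j(\bar\X^{(i)}))$ and
$w(\sigma_j(\bar\cU^{(i)})\sigma_j(\bar\cV^{(i)}))$, respectively. Then
\begin{equation}
\frac1p\|\X\|_{W_\X,S_p}^p
=\min_{\X=\cU*\cV}\left\{
\frac1{p_1}\|\cU\|_{W_{\cU,\cV},S_{p_1}}^{p_1}
+\frac1{p_2}\|\cV\|_{W_{\cU,\cV},S_{p_2}}^{p_2}\right\}.
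\label{eq:main}
\end{equation}
\end{theorem}

Appendix~\ref{app:one} proves both lemmas and the theorem. The statement in
\cite{Wang} also assumes $p\le1$ and $q>0$, which the proof does not use.

\begin{remark}[Role of the parameter condition]
For scalar factors, replace $(a,b)$ by $(ae^\tau,be^{-\tau})$. The left side of
\eqref{eq:separate} then has derivative $g(a^{1/\theta_1})-g(b^{1/\theta_2})$ at
$\tau=0$. Condition \eqref{eq:q} makes $g$ injective, so this derivative
vanishes only if $a^{p_1}=b^{p_2}$. The proof for matrices is the same
computation under a trace.
\end{remark}

\subsection{Optimal Factors and Sharpness}

\begin{proposition}[Minimizers and necessity of the bound on $q$]
\label{prop:sharp}
\leavevmode
\begin{enumerate}
\item Under the hypotheses of Theorem~\ref{thm:main}, a factorization attains
the minimum in \eqref{eq:main} if and only if every pair
$(\bar\cU^{(i)},\bar\cV^{(i)})$ satisfies \eqref{eq:balanced}.
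\item If $q<1-4p^2/(1+4p)$ and $n_1,n_2,r\ge2$, then \eqref{eq:main} fails for
some $\X$ of tubal rank two.
\end{enumerate}
\end{proposition}

The proof follows that of the theorem in Appendix~\ref{app:one}.

\section{\WSpTFII{}: The Column-Pair Identity}
\label{sec:two}

The second identity of \cite{Wang} charges each rank-one term of a
factorization separately. Write $\bar{\mathbf u}_j^{(i)}$ for the $j$th column
of $\bar\cU^{(i)}$ and $\bar{\mathbf v}_j^{(i)}$ for the $j$th row of
$\bar\cV^{(i)}$.

\begin{theorem}[Column variational characterization, \cite{Wang}]
\label{thm:column}
Let $\phi(t)=t^p(t+\varepsilon)^{q-1}$, where $\varepsilon>0$, $p,q\in(0,1]$,
and $p+q\ge1$. If $\rank_t(\X)\le r$, then
\[
\frac1\ell\sum_{i=1}^{n_3}\sum_j\phi\bigl(\sigma_j(\bar\X^{(i)})\bigr)
=\min_{\X=\cU*\cV}\frac1\ell\sum_{i=1}^{n_3}\sum_{j=1}^r
\phi\left(\frac{\|\bar{\mathbf u}_j^{(i)}\|_2^2
+\|\bar{\mathbf v}_j^{(i)}\|_2^2}{2}\right).
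\]
\end{theorem}

See Appendix~\ref{app:two} for the proof. Theorem~\ref{thm:main} does not depend
on this result.

\section{Conclusion}
\label{sec:conclusion}

Once the shared weights are separated, the factorized weighted tensor
Schatten-$p$ norm identity follows from a first-order condition. That condition
determines the optimal factors whenever $th'(t)$ is strictly increasing, and the
identity fails for every $q$ below the range \eqref{eq:q}. These results concern
the two factorization identities only. The convergence analysis of the
completion algorithms in \cite{Wang} is a separate matter and has not been
revisited.

\appendices

\section{Proofs for the \WSpTFI{} Identity}
\label{app:one}

\subsection{Proof of Lemma~\ref{lem:scalar}}

Put $\gamma=1-q$ and $z=t/(t+\varepsilon)$. Since $Dw=-\gamma zw$ and
$Dz=z(1-z)$,
\begin{equation}
g=(p-\gamma z)h,\qquad Dg=Q(z)h,\qquad
Q(z)=(p-\gamma z)^2-\gamma z(1-z).
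\label{eq:derivatives}
\end{equation}
By \eqref{eq:q}, $0\le\gamma\le4p^2/(1+4p)<p$, so $h$ increases to infinity. As
in \cite{Wang}, the bound on $q$ controls a discriminant: that of $Q$ is
$\gamma[(1+4p)\gamma-4p^2]\le0$. Since $Q(0)=p^2>0$, the polynomial $Q$ is
positive except at one point at most. Hence $g$, which is continuous at $0$, is
strictly increasing.

If $ab=0$, then \eqref{eq:separate} holds because $w\le w(0)$. Otherwise let
$m=ab$. The function $\kappa(t)=-t^{p+1}w'(t)=\gamma zh(t)$ is nonnegative and
nondecreasing. Therefore, for every $x>0$,
\[
w(m)x^p-h(x)=\int_m^x\Bigl(\frac xt\Bigr)^p\kappa(t)\,\frac{dt}t
\ \ge\ \kappa(m)\log\frac xm,
\]
because $(x/t)^p\kappa(t)$ is at least $\kappa(m)$ when $m\le t\le x$ and at
most $\kappa(m)$ when $x\le t\le m$. Take $x=a^{1/\theta_1}$ and
$x=b^{1/\theta_2}$, and add the two inequalities with weights $\theta_1$ and
$\theta_2$. The logarithms cancel, which leaves \eqref{eq:separate}. \qed

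\subsection{Proof of Lemma~\ref{lem:trace}}

We have $\frac{d}{d\tau}\bM_\tau=\bH\bM_\tau+\bM_\tau\bH$, so cyclicity of the
trace gives $\frac{d}{d\tau}\tr\bM_\tau^k=2k\tr(\bH\bM_\tau^k)$. This proves the
formula for polynomials without constant term. The rank of $\bM_\tau$ is
constant, so for $\tau$ in a compact interval its nonzero eigenvalues stay in a
compact interval $K\subset(0,\infty)$. By the Weierstrass theorem, choose
polynomials $P_k$ that tend to $f(t)/t$ in $C^1(K)$. Then $tP_k(t)\to f(t)$ in
$C^1(K)$. The corresponding traces and their derivatives converge uniformly in
$\tau$, so the formula holds for $f$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Both sides of \eqref{eq:main} are sums over slices, and the slices of the
factors can be chosen independently. After multiplying by $p\ell$, it suffices
to fix $\bX\in\R^{n_1\times n_2}$ of rank at most $r$ and to show that
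\[
J(\bU,\bV)=\sum_{j=1}^r w(a_jb_j)\left(\theta_1a_j^{p_1}+\theta_2b_j^{p_2}\right),
\qquad a_j=\sigma_j(\bU),\quad b_j=\sigma_j(\bV),
\]
has minimum $\sum_jh(\sigma_j(\bX))$ over the factorizations $\bX=\bU\bV$ of
width $r$.

\emph{Separation.} The $r\times r$ matrices
$\bS=(\bU^\top\bU)^{1/(2\theta_1)}$ and $\bT=(\bV\bV^\top)^{1/(2\theta_2)}$ have
eigenvalues $a_j^{1/\theta_1}$ and $b_j^{1/\theta_2}$. Summing
\eqref{eq:separate} over $j$ gives
\begin{equation}
J(\bU,\bV)\ \ge\ E(\bU,\bV):=\theta_1\tr h(\bS)+\theta_2\tr h(\bT).
\label{eq:JE}
\end{equation}
The function $E$ is continuous, and its sublevel sets are bounded because
$h\ge0$ and $h(t)\to\infty$. It therefore attains its minimum on the nonempty
closed set $\{\bU\bV=\bX\}$. From now on, let $(\bU,\bV)$ be a minimizer of $E$.

\emph{Balance.} For symmetric $\bH$, the pair
$(\bU e^{\tau\bH},e^{-\tau\bH}\bV)$ also has product $\bX$. If
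$f(t)=\theta h(t^{1/(2\theta)})$, then $2Df(t)=g(t^{1/(2\theta)})$. Applying
Lemma~\ref{lem:trace} to $\bU^\top\bU$ with $\bH$, and to $\bV\bV^\top$ with
$-\bH$, we get
\[
0=\frac{d}{d\tau}\Big|_{\tau=0}E(\bU e^{\tau\bH},e^{-\tau\bH}\bV)
=\tr\bigl[\bH\,(g(\bS)-g(\bT))\bigr].
\]
The choice $\bH=g(\bS)-g(\bT)$ gives $g(\bS)=g(\bT)$. Since $g$ is injective, we
may apply $g^{-1}$ to both matrices, and so $\bS=\bT$.

\emph{Evaluation.} The matrix $\bX^\top\bX=\bV^\top(\bU^\top\bU\bV)$ has the
same nonzero eigenvalues, with multiplicity, as
\[
(\bU^\top\bU\bV)\bV^\top=\bS^{2\theta_1}\bS^{2\theta_2}=\bS^2.
\]
Hence $s_j:=\lambda_j(\bS)$ equals $\sigma_j(\bX)$, while $a_j=s_j^{\theta_1}$
and $b_j=s_j^{\theta_2}$. Thus $a_jb_j=s_j$ and $a_j^{p_1}=b_j^{p_2}=s_j^p$, and
at this pair
\[
J=E=\sum_jh(\sigma_j(\bX)).
\]
By \eqref{eq:JE}, every factorization of $\bX$ has $J\ge\min E$. This value is
therefore the minimum of $J$. \qed

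\subsection{Proof of Proposition~\ref{prop:sharp}}

For the first part, work in one slice. Since $J\ge E$ and $\min J=\min E$, a
minimizer of $J$ also minimizes $E$. It thus satisfies $\bS=\bT$, which is
equivalent to \eqref{eq:balanced} on raising both sides to the power $2p$.
Conversely, the evaluation of $J$ above used only $\bU\bV=\bX$ and $\bS=\bT$.

For the second part, note that \eqref{eq:derivatives} holds for every $q$. Now
$\gamma>4p^2/(1+4p)>p-\frac14$. The polynomial $Q$ has positive leading
coefficient and positive discriminant, so it is negative at its vertex
$(1+2p)/(2+2\gamma)$, which lies in $(0,1)$. Hence $x\mapsto h(e^x)$ is strictly
concave on some interval. Choose $t_1>t_2$ with logarithms in that interval, and
let
\[
\bU=\operatorname{diag}(t_1^{\theta_1},t_2^{\theta_1}),\qquad
\bV=\operatorname{diag}(t_2^{\theta_2},t_1^{\theta_2}).
\]
Then $a_j=t_j^{\theta_1}$ and $b_j=t_j^{\theta_2}$, and strict concavity gives
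\[
J(\bU,\bV)=h(t_1)+h(t_2)
<h(t_1^{\theta_1}t_2^{\theta_2})+h(t_2^{\theta_1}t_1^{\theta_2})
=\sum_jh(\sigma_j(\bU\bV)).
\]
Pad $\bU$ and $\bV$ with zeros, use them as the first transform-domain slices of
$\cU$ and $\cV$, and set the other slices to zero. Then \eqref{eq:main} fails
for $\X=\cU*\cV$. \qed

\section{Proof for the \WSpTFII{} Identity}
\label{app:two}

\subsection{Proof of Theorem~\ref{thm:column}}

Use \eqref{eq:derivatives} with $c=1$, and put $y=p-\gamma z$. The hypotheses
give $\gamma\ge0$ and $0\le y\le1$. Hence $t\phi'=y\phi\ge0$ and
$t^2\phi''=-[y(1-y)+\gamma z(1-z)]\phi\le0$. So $\phi$ is nondecreasing and
concave on $[0,\infty)$, with $\phi(0)=0$.

It again suffices to treat one slice $\bX=\bU\bV$. The arguments of $\phi$ in
the factor objective are the diagonal entries of
$\bC=\frac12(\bU^\top\bU+\bV\bV^\top)$. With
$\bZ_\pm=\frac1{\sqrt2}\begin{bmatrix}\bU\\ \pm\bV^\top\end{bmatrix}$, we have
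\[
\begin{bmatrix}\mathbf 0&\bX\\ \bX^\top&\mathbf 0\end{bmatrix}
=\bZ_+\bZ_+^\top-\bZ_-\bZ_-^\top\preceq\bZ_+\bZ_+^\top,
\qquad \bZ_+^\top\bZ_+=\bC.
\]
The positive eigenvalues of the block matrix are the nonzero singular values of
$\bX$. The min--max principle thus gives $\sigma_j(\bX)\le\lambda_j(\bC)$ for
$j\le r$, which is the inequality of \cite{BK}. Write
$\bC=\mathbf O\operatorname{diag}(\lambda_k(\bC))\mathbf O^\top$ with
$\mathbf O$ orthogonal. By concavity and then monotonicity,
\[
\sum_j\phi(C_{jj})
=\sum_j\phi\Bigl(\sum_kO_{jk}^2\lambda_k(\bC)\Bigr)
\ge\sum_k\phi(\lambda_k(\bC))
\ge\sum_k\phi(\sigma_k(\bX)).
\]
If $\bX=\mathbf P\boldsymbol\Sigma\mathbf R^\top$ is a compact SVD, equality
holds for $\bU=\mathbf P\boldsymbol\Sigma^{1/2}$ and
$\bV=\boldsymbol\Sigma^{1/2}\mathbf R^\top$, padded with zeros to width $r$.
\qed

\end{document}
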